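# Meta-Analysis with Malicious Priors: Training-Conditional Coverage at Every Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Conformal meta-analysis, introduced by Kaul and Gordon, fits kernel ridge regression (KRR) to $n$ trials, starting from an untrusted prior. Its prediction band has coverage $1-\alpha$ on average over the trials that might have been conducted. A systematic review, however, publishes one band from one set of trials. We ask whether a malicious prior can concentrate the permitted errors, so that about an $\alpha$ fraction of reviews are wrong about nearly every treatment. For full conformal prediction with a general learning algorithm, this is known to be possible.

We prove that it is impossible for fully-conformal KRR with absolute residuals. For every distribution, prior mean, kernel and sample size, the band's coverage falls more than $t$ below its nominal level with probability $O(t^{-3}n^{-c})$, where $c>0$ is an absolute constant. The band is not inflated, and there are no assumptions on moments, densities, ties or dimension. Earlier guarantees need inflation or distributional assumptions. The main step shows that comparing two ridge residuals is locally like taking the sign of a cubic polynomial, however precisely the prior arranges for them to tie.

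We extend the guarantee to Kaul and Gordon's normalized, noise-corrected residuals, under a weak bound on the error of the prior mean. Finally, we construct a prior that makes almost all predictions wrong with probability of order $n^{-1/2}$. So the worst-case failure probability decays polynomially, and no faster.

# 1 Introduction

A systematic review is written once and consulted many times. Its readers ask about different patients and doses, but all their answers come from the same trials. Consider two methods that both achieve 95% coverage:

- In every review, the first method is wrong about one treatment in twenty.
- In one review in twenty, the second method is wrong about every treatment.

A reader would accept the first method and reject the second. The usual conformal guarantee does not distinguish them.

The distinction matters for the proposal of Kaul and Gordon [2024]. They encode observational data and expert opinion as a prior mean $\mu$ and a kernel $\kappa$, run KRR on the trials, and calibrate by full conformal prediction. The prior may be entirely wrong, provided it was fixed independently of the trials. Its supplier therefore controls much of the learning algorithm. Suppose this supplier is malicious, and knows both the distribution and the number of the trials. *Can the supplier turn the first kind of method into the second?*

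## 1.1 Training-Conditional Coverage

The coverage of a band, given the trials that produced it, is called its training-conditional coverage. For split conformal prediction, a large shortfall is exponentially unlikely [Vovk, 2012]. Meta-analyses have too few trials to split, and full conformal prediction has no such general guarantee. For any distribution with atomless features, Bian and Barber [2023] construct a learning algorithm whose band has almost no coverage with probability nearly $\alpha$.

The standard remedy is stability: one trial should barely change the residuals of the others. Stability alone does not answer our question, because the band depends on the *order* of the residuals. A prior mean with a huge offset can make all the residuals agree to many digits. Their order is then decided by tiny terms, which depend on the untrusted kernel and may involve every trial.

## 1.2 Our Contributions

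Theorem 1 gives training-conditional coverage for uninflated, fully-conformal KRR. The bound is uniform over distributions and priors, holds at every $n$, and covers all levels $\alpha$ simultaneously. With the idiocentric ridge parameter of Kaul and Gordon, the kernel need not even be bounded. To our knowledge, no earlier guarantee for full conformal ridge regression dispenses with both inflation and distributional assumptions.

The proof has three layers. First, coverage can fail only if two trials often change order when a trial lying *between* them is deleted. This confines attention to trials with comparable residuals. Second, as such trials are swapped in and out, a difference of two residuals is nearly a cubic polynomial. The error is small relative to the difference itself, even when that difference is arbitrarily close to zero. Third, functions with this property rarely change sign.

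Theorem 2 treats the exact residuals of Kaul and Gordon's Algorithm 4. It needs one assumption, which allows the prior mean to be wrong by any fixed power of $n$ times the trial noise. Theorem 3 shows that the exponent in Theorem 1 cannot exceed $1/2$. Our exponent is much smaller than this. The results determine what a malicious prior can do as $n$ grows, but they do not give useful numerical bounds for a review of typical size.

# 2 Preliminaries

**Predicting Trials, Given the Review.** *Let $(X_i,U_i,V_i)$, for $i=1,\dots,n$, and $(x,u,v)$ be independent draws of features, true effect and variance from one distribution. The observed effects $Y_i$ and $y$ add independent $N(0,V_i)$ and $N(0,v)$ noise. From the observed trials $D$, produce bands $\widehat C_\alpha$ for which the following is small with high probability:*
$$\operatorname{gap}(D)=\sup_{0<\alpha<1}\left[1-\alpha-\mathbb P\big(y\in\widehat C_\alpha(x)\mid D\big)\right].$$

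We allow $V_i=0$, so $(X_i,Y_i)$ may have any distribution. The prior is a fixed measurable function $\mu$ together with a fixed measurable positive semidefinite kernel $\kappa$ satisfying $\kappa(x,x)>0$.

## 2.1 Fully-Conformal Ridge

Fit KRR to the $n$ trials together with a candidate $(x,y)$. Let $R_1,\dots,R_n$ and $r$ be the absolute differences between the observed and fitted effects. The band is
$$\widehat C_\alpha(x)=\{y:\text{fewer than }\tau\text{ of the }R_i\text{ are strictly below }r\},\qquad \tau=\lceil(1-\alpha)(n+1)\rceil .$$
Fix $L>0$ and $\lambda_0\ge0$. A set $B$ of trials is fitted with ridge parameter
$$\lambda=\max\Big\{\lambda_0,\ \max_{j\in B}\kappa(X_j,X_j)/L\Big\}.\tag{1}$$
Taking $L=1$ and $\lambda_0=0$ gives the rule that Kaul and Gordon use to ensure idiocentricity. Any fixed $\lambda>0$ with a bounded kernel is also a special case.

The letters $C$ and $c$ denote positive constants that depend only on $L$, unless stated otherwise. In the upper bounds we may assume that $n$ is large.

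## 2.2 Adding and Deleting Trials

KRR is Gaussian process regression with mean $\mu$, kernel $\kappa/\lambda$ and unit noise. After fitting $B$, let $e_B(j)$ be the signed residual of trial $j$, and let $\kappa_B(j,l)$ be the posterior covariance. These are defined whether or not $j$ and $l$ belong to $B$. We write $+$ and $-$ for adding and deleting trials.

The matrix $\kappa_B(B,B)$ is the smoother $Q=(K+\lambda I)^{-1}K$. Since $0\preceq Q\preceq I$ and $I-Q=(I+K/\lambda)^{-1}$, each $j\in B$ satisfies
$$\sum_{l\in B}\kappa_B(j,l)^2\le1,\qquad 1-\kappa_B(j,j)\ge\frac1{1+L}.\tag{2}$$
If adding a set $S$ does not change $\lambda$, then
$$\begin{aligned}e_{B+S}(j)&=e_B(j)-\kappa_B(j,S)\,(I+\kappa_B(S,S))^{-1}e_B(S),\\ \kappa_{B+S}(j,l)&=\kappa_B(j,l)-\kappa_B(j,S)\,(I+\kappa_B(S,S))^{-1}\kappa_B(S,l).\end{aligned}\tag{3}$$
To delete $S\subseteq B$, replace $-(I+\kappa_B(S,S))^{-1}$ by $+(I-\kappa_B(S,S))^{-1}$.

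## 2.3 Sensitivity of Polynomials

Let $p$ be a real polynomial on $\{0,1\}^m$. At a uniformly random point, count the coordinates whose flip changes $\mathbf 1\{p>0\}$. Let $\mathsf s(d,m)$ be the largest expected count over polynomials of degree at most $d$. We use a weak form of a theorem of Kane [2014].

**Proposition 1** (Average Sensitivity). *For each $d$ there is a constant $C_d$ such that $\mathsf s(d,m)\le C_d\,m^{2/3}$ for all $m$.*

# 3 Related Work

**Conformal ridge regression**. Full conformal ridge regression is due to Nouretdinov et al. [2001], and Burnaev and Nazarov [2016] studied its kernel version. Kaul and Gordon [2024] introduced idiocentricity, noise correction and the application to untrusted priors. The finite-sample guarantees in these works are marginal.

**Coverage from stability**. Liang and Barber [2025] bound the training-conditional coverage of a full conformal set whose threshold is inflated by $\gamma>0$. Their bound involves the ratio of a stability parameter to $\gamma$. They remark that a bounded response density is probably insufficient to remove the inflation. Amann [2025] proves asymptotic validity without inflation for stable, stochastically bounded scores with stochastically bounded conditional densities. Pournaderi and Xiang [2024] treat uniformly stable models, including finite-dimensional ridge regression on bounded data. Gibbs and Candès [2025] analyze high-dimensional linear models. These results can give faster rates or finer conclusions where they apply. None is uniform over the prior mean for the uninflated band.

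**Polynomial threshold functions**. Gotsman and Linial [1994] conjectured a bound implying $\mathsf s(d,m)=O(d\sqrt m)$. A recent preprint [OpenAI, 2026] gives $\mathsf s(d,m)\le8d\sqrt m$; our theorems do not depend on it. Section 4.4 adapts several ideas from this literature. Repeated restriction comes from the regularity lemma of Diakonikolas et al. [2014]. Anticoncentration through disjoint monomials appears in Razborov and Viola [2013] and Meka et al. [2016], and deducing it from sensitivity bounds is an idea of Kane. Kwan et al. [2019] use random pairings to pass from fixed-size subsets to cubes.

# 4 Coverage Under Every Prior

**Theorem 1** (Training-Conditional Coverage of KRR). *For every distribution, prior, sample size $n\ge1$ and $t\in(0,1)$, the bands of Section 2.1 satisfy*
$$\mathbb P(\operatorname{gap}(D)>t)\le C\,t^{-3}n^{-c},$$
*where $c=10^{-4}$ and $C$ depends only on $L$.*

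**Corollary 1** (True Effects). *Outside the same event, for every $\alpha$, the convex hull of $\widehat C_\alpha(x)$ contains $u$ with probability at least $1-2(\alpha+t)$ given $D$.*

*Proof.* If $u$ lies outside the hull, then the new trial's noise points away from the hull with probability $1/2$. In that case $y$ lies outside it too. □

The marginal form of this argument appears in Guille-Escuret and Ndiaye [2024] and in inequality (12) of Kaul and Gordon. The rest of this section proves Theorem 1.

## 4.1 Deleting a Trial Between Two Others

Give every trial an independent uniform variable to break ties. Let $W$ consist of $n+2$ independent trials. For $b\in W$, let $\prec_b$ order $W-b$ by the residuals of the fit to $W-b$. The first lemma applies to any residuals that treat the trials symmetrically.

**Lemma 1** (Betweenness). *Let $\prec$ be any total order on $W$, possibly depending on the data and on further randomness. Let $\mathcal I$ count the triples with $i\prec b\prec a$ but $a\prec_b i$. Then*
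$$\mathbb P(\operatorname{gap}(D)>t)\le\frac8{t^3}\left(\frac1n+\frac{2\,\mathbb E\mathcal I}{n^3}\right).$$

*Proof.* Let $\rho_b(a)=|\{i:i\prec_ba\}|$, which is uniform on $\{0,\dots,n\}$. Given $D=W-a-b$, the ranks $\rho_b(a)$ and $\rho_a(b)$ are independent and identically distributed. Put $F_\tau=\mathbb P(\rho_b(a)<\tau\mid D)$. This is a lower bound on the coverage at threshold $\tau$. Moreover,
$$\mathbb EF_\tau=\frac\tau{n+1},\qquad \sum_{\tau=1}^{n+1}\mathbb EF_\tau^2=n+1-\mathbb E\max\{\rho_b(a),\rho_a(b)\}.$$

Suppose $h$ trials lie above $b$ in $\prec$. Let $\mathcal I_b$ count the reversed triples whose middle element is $b$. Then
$$\sum_{a\succ b}\rho_b(a)=\binom h2+h(n+1-h)-\mathcal I_b.$$
Summing over $b$ gives $2\binom{n+2}3-\mathcal I$. This sum selects one of the two ranks from each unordered pair $\{a,b\}$. Hence the expected maximum is at least $2n/3-2\mathbb E\mathcal I/n^2$. Since $\sum_\tau(\mathbb EF_\tau)^2\ge(n+1)/3$,
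$$\sum_\tau\operatorname{Var}F_\tau\le1+2\,\mathbb E\mathcal I/n^2 .$$
If the gap exceeds $t$, then some $F_\tau$ is more than $t$ below its mean. By monotonicity, at least $t(n+1)/2$ of the $F_\tau$ are more than $t/2$ below their means. Markov's inequality finishes the proof. □

Fix four distinct trials $a,i,b,b'\in W$. Call the swap of $b$ and $b'$ *comparable* if $|e_W(b)|$ and $|e_W(b')|$ both lie between $\frac12|e_W(a)|$ and $2|e_W(a)|$. Let $\pi$ be the probability that the swap is comparable and that $\prec_b$ and $\prec_{b'}$ disagree about $a$ and $i$.

**Lemma 2** (Comparable Swaps Suffice). *There is an order $\prec$ with $\mathbb E\mathcal I\le Cn^3(\sqrt\pi+n^{-1/2})$.*

*Proof.* Draw $\chi$ uniformly from $[0,1]$, and put trial $j$ in bin $\lfloor\log_2|e_W(j)|+\chi\rfloor$. Zero residuals form a lowest bin. Order the bins increasingly. Within each bin, choose a uniformly random pivot $b'$, place it last, and order the other members by $\prec_{b'}$.

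First consider reversed triples in which $i$ and $a$ lie in different bins. At most one trial changes $\lambda$ when deleted, and this accounts for $O(n^2)$ triples. For the others, put $\theta_{iba}=|\kappa_W(a,b)|+|\kappa_W(i,b)|$. Because $b\prec a$, we have $|e_W(b)|\le2|e_W(a)|$. By (2) and the deletion formula, a reversal requires
$$(1-C\theta_{iba})\,|e_W(a)|\le|e_W(i)|<|e_W(a)|.$$
A bin boundary separates such residuals with probability at most $C\theta_{iba}$ over $\chi$. By (2) and Cauchy–Schwarz, these probabilities sum to at most $Cn^{5/2}$.

In the remaining triples, all three trials share a bin. Those containing its pivot number $O(n^2)$ in total. Let bin $z$ have $n_z$ members, and let $x_z\le n_z^4$ count its quadruples $(a,i,b,b')$ for which $\prec_b$ and $\prec_{b'}$ disagree about $a$ and $i$. Averaging over pivots, the other reversed triples number at most
$$\sum_z\frac{x_z}{n_z}\le\sum_zn_z\sqrt{x_z}\le(n+2)\Big(\sum_zx_z\Big)^{1/2}.$$
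Finally, $\mathbb E\sum_zx_z\le(n+2)^4\pi$. □

## 4.2 A Pool of Weakly Coupled Trials

To bound $\pi$, we embed one swap among many. Draw $n+1+m$ trials, where $m\le n/2$. Divide them into a base $B_0$ of size $n+1-m$, which contains $a$ and $i$, and a pool $T$ of size $2m$.

**Lemma 3** (Weak Coupling). *Suppose $m\theta\le c$. Outside an event of probability $Cm^2/(n\theta^2)$, determined by the features, the following holds. All sets $B$ with $B_0\subseteq B\subseteq B_0+T$ have the same $\lambda$, and $|\kappa_B(j,l)|\le2\theta$ for all distinct $j,l\in T+a+i$.*

*Proof.* Let $\Omega=B_0+T$. The base contains a maximizer of $\kappa(X_j,X_j)$ over $\Omega$, except with probability at most $2m/n$. This fixes $\lambda$. By (2) and exchangeability, $\mathbb E\,\kappa_\Omega(j,l)^2\le1/n$. Markov's inequality and a union bound give $|\kappa_\Omega(j,l)|\le\theta$ for all the stated pairs. For $S\subseteq T$, the eigenvalues of $I-\kappa_\Omega(S,S)$ are then at least $1/(1+L)-2m\theta$. So deleting $S$ changes each of these covariances by at most $Cm\theta^2\le\theta$. □

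## 4.3 Residual Comparisons Are Nearly Cubic

Let $f$ be a function on the $k$-element subsets of a finite set. Take $h$ disjoint pairs of points, and a set $S_0$ of $k-h$ other points. The corresponding *$h$-th difference* is the alternating sum of $f$ over the $2^h$ ways of adding one point from each pair to $S_0$. Let $\|f\|_h$ be the largest absolute $h$-th difference, so that $\|f\|_0=\max|f|$.

By (3), the sum and the difference of two residuals have the form considered below. A power series in the coupling would approximate them with small absolute error. We need small *relative* error, because the prior can make the leading terms cancel.

**Lemma 4** (Nearly Cubic). *Fix $\Gamma\ge1$. Let $T$ have $N$ points, with $N$ sufficiently large in terms of $\Gamma$, and let $N/4\le k\le3N/4$. Let $H$ be a symmetric matrix with zero diagonal and $|H_{jl}|\le\theta\le N^{-8}$. For any $e\in[1,\Gamma]^T$, $g\in\mathbb R^T$ and $f_0\in\mathbb R$, define*
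$$f(S)=f_0-g_S^\top(I+H_S)^{-1}e_S,\qquad |S|=k.$$
*There is a set $T_0$ of at most $C_\Gamma$ points such that every fourth difference along pairs outside $T_0$ has absolute value at most $C_\Gamma N^4\theta^{1/4}\|f\|_0$.*

*Proof.* In this proof, constants depend only on $\Gamma$, and $o(1)$ tends to zero uniformly as $N\to\infty$. Put $\xi=\|f\|_0$. We may assume $\xi>0$ and $g\ne0$. Rescale $f$, possibly changing its sign, so that $\max_j|g_je_j|=\max_jg_je_j=1$. Then
$$f(S)=f_0-\sum_{j\in S}g_je_j+O(N^2\theta).$$
If $\xi\ge\sqrt\theta$, this proves the lemma with $T_0$ empty. Assume therefore that $\xi<\sqrt\theta$. Comparing sets that differ by one swap gives $g_je_j=1+O(\sqrt\theta)$ for every $j$. Consequently $f_0=k(1+O(\sqrt\theta))$.

*Step 1: remove a rank-one matrix.* For $j\ne l$, let
$$G_{jl}=e_jg_l-f_0H_{jl}=e_jg_l(1+O(N\theta))>0.$$
Define $\operatorname{dist}(j,j')$ as the larger of the oscillations (maximum minus minimum) of $\log(G_{jl}/G_{j'l})$ and of $\log(G_{lj}/G_{lj'})$ over $l\ne j,j'$. Choose three points whose largest pairwise distance $\varrho$ is minimal, and label them $1,2,3$. Set
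$$\phi_j=G_{j2}\ \ (j\ne2),\qquad \psi_l=\frac{G_{1l}}{G_{12}}\ \ (l\ne1),\qquad \phi_2=\frac{G_{23}}{\psi_3},\qquad \psi_1=\frac{G_{31}}{\phi_3}.$$
Up to factors $1+O(N\theta)$, we have $\phi_j=g_2e_j$ and $\psi_l=g_l/g_2$. Define
$$E_{jl}=\frac{G_{jl}}{\phi_j\psi_l}-1\ \ (j\ne l),\qquad E_{jj}=0,\qquad \beta_j=\max_l\max\{|E_{jl}|,|E_{lj}|\}=O(N\theta).$$
Row 1, column 2, and the entries $(2,3)$ and $(3,1)$ of $E$ vanish. Compare rows 2 and 3 with row 1, and columns 1 and 3 with column 2. This shows that all their entries are $O(\varrho)$, except possibly $E_{21}$. Comparing rows 2 and 3, on column 1 and any fourth column, bounds that entry too. Hence
$$\beta_1,\beta_2,\beta_3=O(\varrho).\tag{4}$$

By construction,
$$f_0(I+H)-eg^\top=J-\operatorname{diag}(\phi)\,E\operatorname{diag}(\psi)-\phi\psi^\top,$$
where $J$ is diagonal with entries $f_0(1+O(\theta))$. Take the principal minor on $S$, and apply the matrix determinant lemma to each side. This gives
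$$f(S)=(1+O(N^2\theta))\,f_0F(S),\tag{5}$$
where, with $w_j=\phi_j\psi_j/J_{jj}=(1+o(1))/k$,
$$F(S)=1-\sum_{h\ge0}\ \sum_{j_0,\dots,j_h\in S}w_{j_0}E_{j_0j_1}w_{j_1}\cdots E_{j_{h-1}j_h}w_{j_h}.$$
In particular, $|F|=O(\xi/N)$. We regard the terms as walks with $h$ steps. The products of the $w$'s, summed over all $h$-step walks in $T$, total at most $5^{h+1}$. A walk contributes to a difference of $F$ only if it visits every pair defining that difference.

*Step 2: constrain $E$.* Let $\Sigma=E+E^\top$. In the second difference along $(j,j')$ and $(l,l')$, walks with at least two steps contribute $O(N\theta)(\beta_j+\beta_{j'})$. Multiplying the difference by $k^2$ therefore gives
$$|\Sigma_{jl}-\Sigma_{j'l}-\Sigma_{jl'}+\Sigma_{j'l'}|\le CN\xi+o(1)(\beta_j+\beta_{j'}).\tag{6}$$
Next, let $\omega_j=\phi_j/\psi_j$, which lies between two positive constants. Let $A_{jl}=\omega_jE_{jl}-\omega_lE_{lj}$. Because $H$ is symmetric,
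$$\psi_j\psi_lA_{jl}=(e_jg_l-g_je_l)-(\phi_j\psi_l-\psi_j\phi_l).$$
So the rows $A_j$ lie in a space of dimension at most four, which we equip with the maximum norm. We also have $\|A_j\|_\infty\le C\beta_j$ and
$$E_{jl}=\frac{A_{jl}+\omega_l\Sigma_{jl}}{\omega_j+\omega_l},\qquad E_{lj}=\Sigma_{jl}-E_{jl}.\tag{7}$$

*Step 3: few points are heavy.* Let $\zeta=\max\{\varrho,N\sqrt\xi\}$, and fix a small constant $\delta>0$. Constants in $O(\delta)$ will not depend on $\delta$. Call $l$ *heavy* if $\beta_l>\zeta/\delta$. By (4), the points $1,2,3$ are not heavy. Every heavy $l$ satisfies
$$\Sigma_{lj}=O(\delta\beta_l)\quad\text{for all }j.\tag{8}$$
For $j\in\{1,2,3\}$ this follows from (4). Otherwise, apply (6) with first pair $(l,1)$ and second pair $(j,2)$.

The vectors $(A_l/\beta_l,\omega_l)$ lie in a bounded subset of a normed space of dimension at most five. If the number of heavy points exceeds a constant depending on $\delta$, then two of them, $l$ and $s$, have vectors within $\delta$ of each other. Say $\beta_s\le\beta_l$. By (7) and (8),
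$$E_{lj}/\beta_l=E_{sj}/\beta_s+O(\delta)\quad\text{for all }j.\tag{9}$$
Taking $j=l$, and then using (8) for $s$, shows that $E_{sl}$ and $E_{ls}$ are $O(\delta\beta_s)$. By (8), we can choose $j$ with $|E_{lj}|\ge(1-O(\delta))\beta_l$. This $j$ is none of $1,2,3,l,s$.

Consider $k^3$ times the third difference of $F$ along $(j,1)$, $(l,2)$ and $(s,3)$. A contributing walk visits all three pairs. So for any two of the pairs, it has two distinct steps, one touching each. There are four kinds of contributing walks.

- Walks with at least three steps contribute $O(N^4\theta)\beta_l\beta_s$.
- Two-step walks through 1, 2 or 3 contribute $O(\varrho\beta_l)=O(\delta)\beta_l\beta_s$.
- Two-step walks on $\{j,l,s\}$ with a step between $l$ and $s$ contribute $O(\delta)\beta_l\beta_s$.
- The two walks with $j$ in the middle contribute, up to sign, $E_{lj}E_{js}+E_{sj}E_{jl}+o(\beta_l\beta_s)$. By (8) and (9), this is $-(2+O(\delta))\beta_l\beta_s$.

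For small $\delta$, it follows that $\beta_l\beta_s\le8k^3\max|F|\le CN^2\xi$. But heaviness gives $\beta_l\beta_s>N^2\xi/\delta^2$, a contradiction. So the set $T_0$ of heavy points has bounded size. From now on, $\delta$ is fixed.

*Step 4: $\varrho\le N\sqrt\xi$.* Suppose otherwise. Then $\beta_j=O(\varrho)$ outside $T_0$, and $N\xi=o(\varrho)$. For $j\notin T_0\cup\{1\}$, the vectors $(A_j/\varrho,\Sigma_{j1}/\varrho,\omega_j)$ lie in a bounded subset of a space of dimension at most six. So three of them are within $o(1)$ of each other.

For any two such points $j,j'$, inequality (6) with $l'=1$ gives $\Sigma_{jl}-\Sigma_{j'l}=o(\varrho)$ for all $l\ne j,j'$. By (7), both $E_{jl}-E_{j'l}$ and $E_{lj}-E_{lj'}$ are $o(\varrho)$. Thus $\operatorname{dist}(j,j')=o(\varrho)$, which contradicts the minimality of $\varrho$.

*Step 5: fourth differences.* We now have $\beta_j\le CN\sqrt\xi$ outside $T_0$. A walk that visits four disjoint pairs outside $T_0$ has at least three steps entering points outside $T_0$. So the corresponding fourth difference of $F$ is $O(N^3\xi^{3/2})$. By (5), that of $f$ is
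$$O(N^4\xi^{3/2}+N^2\theta\xi)=O(N^4\theta^{1/4})\,\xi.\qquad\square$$

## 4.4 Nearly Cubic Functions Rarely Change Sign

Let $S$ be a uniformly random $k$-element subset. To *reveal* a point is to learn whether it belongs to $S$. After any adaptive sequence of revelations, the rest of $S$ is a uniform subset, of known size, of the remaining *free* points. The function that $f$ induces on these subsets is called a *restriction*. A *random swap* exchanges a uniform member of $S$ with a uniform nonmember. Signs take values in $\{-1,0,1\}$.

**Lemma 5** (Stable Signs). *Let $f$ be a function on the $k$-element subsets of $N$ points, where $N/3\le k\le2N/3$. Suppose that every restriction $f'$ obtained by revealing at most $N^{2/3}$ points has an exceptional set of at most $C_0$ free points, outside which its fourth differences have absolute value at most $N^{-58}\|f'\|_0$. Then a random swap changes $\operatorname{sgn}f(S)$ with probability at most $CN^{-1/6}$, where $C$ depends only on $C_0$.*

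*Proof.* Assume $N$ is large. Let $\epsilon_0=N^{-2}$ and $\epsilon_h=\epsilon_{h-1}^2N^{-6}$, so that $\epsilon_3=N^{-58}$. The *order* of a restriction $f'$ is the least $h\le3$ with $\|f'\|_{h+1}\le\epsilon_h\|f'\|_0$, if there is one. We reveal points in rounds. Throughout, both answers to each revelation have conditional probability at least $1/4$.

*If $f'$ has no order*, reveal its exceptional set. With probability at least $4^{-C_0}$, the answers agree with a maximizer of $|f'|$. The new restriction then has order at most 3.

*If $f'$ has order 0*, stop. Any two subsets are joined by at most $N$ swaps, so the sign of $f'$ is constant.

*If $f'$ has order $h\in\{1,2,3\}$*, normalize it so that $\|f'\|_h=1$, and put $\gamma=\epsilon_{h-1}/N$. Minimality of $h$ gives
$$\|f'\|_{h+1}\le\epsilon_h/\epsilon_{h-1}=\gamma N^{-5}.\tag{10}$$
A *block* is a collection of $h$ disjoint pairs of free points. By (10), the difference along a block varies by at most $\gamma N^{-4}$ as $S_0$ varies. Call a block *large* if this difference reaches $2\gamma$ in absolute value for some $S_0$. Its absolute value is then at least $\gamma$ for every $S_0$. Take a maximal family of disjoint large blocks. If it has at least $\sqrt N$ members, stop. Otherwise, reveal all its points.

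In the latter case, the new restriction $f''$ satisfies $\|f''\|_h\le2\gamma$. Some block has a difference of absolute value at least $1/2$ for every $S_0$. With constant probability, $S$ splits each of its pairs. At least one of the $2^h$ orientations of those pairs then gives $|f'(S)|\ge1/16$. So with constant probability $\|f''\|_0\ge1/16$, and $f''$ has order at most $h-1$.

From any state, the process therefore stops within five rounds with constant probability. Except with probability $1/N$, it stops within $N^{1/10}$ rounds, having revealed at most $N^{2/3}$ points. A random swap touches a revealed point with probability $O(N^{-1/3})$. It remains to analyze a restriction that stopped with many large blocks.

Fix any disjoint pairs that $S$ splits, and fix the rest of $S$. The orientations of these pairs form a cube. On it, subtract from $f'$ the polynomial $p$ of degree at most $h$ that agrees with it at Hamming weights at most $h$. Telescoping $h+1$ times and using (10) gives
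$$|f'-p|\le N^{h+1}\gamma N^{-5}\le\gamma/N.\tag{11}$$
We apply this to two different cubes.

First take $q=\lceil\sqrt N\rceil$ disjoint large blocks. Except with probability $e^{-cq}$, at least $cq$ of them have all their pairs split by $S$. Condition on everything except the orientations of the split pairs in these $q$ blocks. This leaves a uniform point in a cube of dimension at most $3q$.

Let $\mathcal E=\{|p|<\gamma/16\}$. Every subcube spanned by a fully split block contains a point where $|f'|\ge\gamma/8$, and that point lies outside $\mathcal E$. So each such block contributes at least $\mathbb P(\mathcal E)/8$ to the average sensitivity of $\mathbf 1_{\mathcal E}$. Since $\mathcal E$ is an intersection of two polynomial threshold sets of degree at most 3, Proposition 1 gives $cq\,\mathbb P(\mathcal E)\le Cq^{2/3}$. Removing the conditioning,
$$\mathbb P\big(|f'(S)|\le\gamma/N\big)\le CN^{-1/6}.\tag{12}$$

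Second, choose $\lfloor N/5\rfloor$ disjoint random swaps among the free points. Given the unordered pairs and the rest of $S$, their orientations are uniform. By (11), one of these swaps can change the sign of $f'$ only if it changes $\mathbf 1\{p>0\}$, or if $|f'|\le\gamma/N$ at one of its ends. Proposition 1 and (12) bound the probability by $CN^{-1/3}+CN^{-1/6}$. □

## 4.5 Isolating the Comparable Trials

Lemma 4 requires residuals of similar sizes. The last lemma arranges this without losing any comparable swaps.

**Lemma 6** (Comparable Swaps Are Harmless). *For $m=\lfloor n^{1/523}\rfloor$, we have $\pi\le Cm^{-1/6}$.*

*Proof.* Apply Lemma 3 with $\theta=m^{-260}$. It fails with probability $O(1/m)$. Condition on trials for which it holds. Choose a uniform $m$-element subset $S\subset T$, and a random swap $b\in S$, $b'\in T-S$. Before conditioning, $W=B_0+S+b'$ has the distribution that defines $\pi$. The two orders being compared come from $B_0+S$ and $B_0+S-b+b'$.

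As we reveal points, let $B$ be the base together with the revealed members of $S$. Let $T'$ be the free set, and let $\bar e=\max_{j\in T'}|e_B(j)|$. For any $S'\subseteq T'$, equation (3) gives
$$|e_{B+S'}(j)-e_B(j)|\le4m\theta\,\bar e\quad\text{for }j\in T'-S'\text{ or }j=a.\tag{13}$$
For $j\in S'$, the residual $e_{B+S'}(j)$ equals $e_{B+S'-j}(j)$ divided by a number in $[1,1+L]$.

Put $\Gamma_0=8(1+L)$. While $\bar e>\Gamma_0|e_B(a)|$, reveal a point $j$ attaining $\bar e$. Suppose $j$ is the first of $b,b'$ to be revealed. At that moment, $W=B+S'$ for some $S'\subseteq T'$ containing $j$. By (13), $|e_W(j)|>2|e_W(a)|$, so the swap is not comparable.

When this loop ends, put $\sigma=|e_B(a)|$. If $\sigma=0$, all free residuals vanish, and swapping free points changes no residual. Otherwise, reveal every free point with $|e_B(j)|<\sigma/4$. By (13), swaps involving these points are not comparable either. Let $N$ points remain free, of which $k$ belong to $S$. After any further revelations, the absolute residuals of the free points stay in $[\sigma/8,2\Gamma_0\sigma]$, again by (13).

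If $N<\sqrt m$, then both $b$ and $b'$ are free with probability at most $1/m$. Otherwise, we may assume $N/3\le k\le2N/3$. Indeed, if we continued revealing to the end, the answers would be a uniform arrangement of $m$ ones and $m$ zeros. By Hoeffding's inequality, all final segments of length at least $\sqrt m$ are balanced in this sense, except with probability $4me^{-\sqrt m/18}$.

The order of $a$ and $i$ is determined by their tie-breakers and the signs of
$$f_\pm(S)=e_{B_0+S}(a)\pm e_{B_0+S}(i).$$
By (3), each restriction of $f_\pm$ has the form in Lemma 4. To see this, rescale $I+\kappa_B(T',T')$ to have unit diagonal, flip signs to make the residuals positive, and move their common scale into $g$. The resulting $\Gamma$ depends only on $L$, and the off-diagonal entries are at most $2\theta$. Since $N\le2m$, we have $CN^4(2\theta)^{1/4}\le N^{-58}$. Lemma 5 therefore applies to both functions.

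So the probability that $b$ and $b'$ are both free, and that their swap changes either sign, is at most $C(N/m)^2N^{-1/6}\le Cm^{-1/6}$. □

Theorem 1 follows by substituting Lemma 6 into Lemma 2, and the result into Lemma 1. The exponent obtained is $1/(12\cdot523)>10^{-4}$.

# 5 Normalized and Noise-Corrected Residuals

Kaul and Gordon's Algorithm 4 corrects for noise and divides by the posterior variance. For a parameter $\eta\ge0$, it ranks the trials in $B$ by
$$\frac{e_B(j)^2-\eta Z_B(j)}{\lambda\,\kappa_B(j,j)},\qquad Z_B(j)=\sum_{l\in B}(I-Q)_{jl}^2V_l.\tag{14}$$
The resulting conformal set may depend on $v$ as well as $x$, and their algorithm returns an interval containing it. Lemma 4 does not cover comparisons of these ratios. Instead, we use the trial noise to exclude extremely close ties.

**Theorem 2** (Conformal Meta-Analysis). *Use the residuals (14). Suppose $V_1\ge v_0>0$ almost surely, and*
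$$\mathbb E\big[(U_1-\mu(X_1))^2+(1+\eta)V_1\big]\le\Lambda v_0.$$
*Let $m=\lfloor n^{1/6}\rfloor$ and $d=\lceil C(1+\log\Lambda/\log n)\rceil$. For every kernel, $n\ge2$ and $t\in(0,1)$,*
$$\mathbb P(\operatorname{gap}(D)>t)\le C\,t^{-3}\left(\frac{\mathsf s(3d,m)}m+n^{-1/6}\right).$$

If $\Lambda$ is at most any fixed power of $n$, Proposition 1 makes this $O(t^{-3}n^{-1/18})$. The bound in the preprint [OpenAI, 2026] gives $O(t^{-3}(1+\log\Lambda)n^{-1/12})$, which tolerates $\Lambda=\exp(n^{1/13})$. When $\eta=0$, the proof of Corollary 1 applies unchanged.

*Proof.* In Lemma 1, take $\prec$ to be $\prec_{b'}$ for a fixed $b'$, with $b'$ placed last. It suffices to bound the probability that $\prec_b$ and $\prec_{b'}$ disagree about $a$ and $i$.

Apply Lemma 3 with $\theta=n^{-1/4}$, which fails with probability $O(n^{-1/6})$. Divide the pool into $m$ pairs, and let $S$ contain a uniform point from each. With $B=B_0+S$, the comparison of $a$ and $i$ is the sign of
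$$f(S)=\big(e_B(a)^2-\eta Z_B(a)\big)\kappa_B(i,i)-\big(e_B(i)^2-\eta Z_B(i)\big)\kappa_B(a,a).$$
Let $\bar\kappa=\max\{\kappa_{B_0}(a,a),\kappa_{B_0}(i,i)\}$. Adding $m$ trials divides a posterior variance by at most $1+mL$.

We first show that $f(S)$ is rarely tiny. Condition on $S$ and the features, and suppose by symmetry that $\kappa_B(i,i)\ge\kappa_B(a,a)$. Condition further on everything except the standardized noise of trial $a$. Then $f(S)$ is quadratic in a standard normal variable, with leading coefficient at least
$$V_a\,\kappa_B(i,i)\big((1+L)^{-2}-4\theta^2\big)\ge c\,v_0\bar\kappa/m .$$
This inequality is a quantitative form of idiocentricity. A monic quadratic has absolute value at most $\delta$ on a set of length $O(\sqrt\delta)$. Hence $|f(S)|\le v_0\bar\kappa/n^2$ with probability $O(\sqrt m/n)$.

Next we approximate $f$. By Markov's inequality, except with probability $1/n$,
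$$\sum_{l\in B_0+T}\big[(Y_l-\mu(X_l))^2+\eta V_l\big]\le2n^2\Lambda v_0 .$$
Expand $(I+\kappa_{B_0}(S,S))^{-1}$ in a Neumann series about its diagonal, and keep $d$ terms. Extended by zero to $T\times T$, the entries are polynomials of degree at most $d$ in the orientations. The error in operator norm is at most $\varepsilon=2(2m\theta)^d$.

Substitute this expansion into (3). It approximates rows $a$ and $i$ of $I-Q$ to within $n^C\varepsilon$, and these rows determine $e_B$ and $Z_B$ at $a$ and $i$. It also approximates the two posterior variances to within $n^C\varepsilon\bar\kappa$, because $\kappa_{B_0}(j,l)^2\le L\bar\kappa$ for $j\in\{a,i\}$. We obtain a polynomial $p$ of degree at most $3d$ with
$$|f-p|\le n^C\varepsilon\Lambda v_0\bar\kappa .$$
Since $2m\theta\le2n^{-1/12}$, the stated choice of $d$ makes this at most $v_0\bar\kappa/n^2$. Flipping a random pair can therefore change the sign of $f$ only if it changes $\mathbf 1\{p>0\}$, or if $f$ is tiny at one end. The first event has probability at most $\mathsf s(3d,m)/m$. □

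# 6 A Malicious Prior

Unlike split conformal prediction, fully-conformal KRR cannot have an exponentially small failure probability uniformly over priors. Like the example of Bian and Barber [2023], the following construction is triggered by a sum over the training features. Here the trigger is implemented by the prior alone.

**Theorem 3** (Rare Total Failure). *Let $L=1$ and $\lambda_0=0$, and suppose the features have an atomless distribution. For $\alpha\in(0,1)$ and $n\ge n_0(\alpha)$, there is a prior with $\kappa(x,x)=1$ such that*
$$\mathbb P\Big(\mathbb P\big(y\in\widehat C_\alpha(x)\mid D\big)\le2n^{-2}\Big)\ge\frac{\alpha}{50\sqrt n}.$$
*This holds for absolute residuals, and for (14) with $\eta=0$.*

*Proof.* Map the features to a uniform variable on $[-1,1]$. Divide that interval into $n^4$ equal cells, and let $z(x)$ be the midpoint of the cell containing the image of $x$. For $0<\delta<n^{-4}$, define
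$$\mu(x)=\delta^{-2}+\frac{z(x)^2}{4\delta},\qquad \kappa(x,x')=\begin{cases}1&\text{if }z(x)=z(x'),\\-\delta z(x)z(x')&\text{otherwise.}\end{cases}$$
The kernel is positive semidefinite by diagonal dominance over the cells, and $\lambda=1$. Choose $y_*$ with $\mathbb P(|y|>y_*)\le n^{-2}$.

Suppose the $n+1$ trials occupy distinct cells and have observed effects in $[-y_*,y_*]$. Let $\bar z$ be the sum of their values $z_j$. As $\delta\to0$, the diagonal entries of $(I+K)^{-1}$ are $\frac12+O(\delta^2)$, and the other entries are $\delta z_jz_l/4+O(\delta^2)$. Therefore
$$|e(j)|=\frac1{2\delta^2}+\frac{\bar z^2-(\bar z-z_j)^2}{8\delta}+O(1),\tag{15}$$
where the error depends only on $n$ and $y_*$. Dividing by the posterior standard deviation multiplies (15) by $\sqrt2$ and adds $O(1)$.

Consider the event that $|\sum_{i\le n}z_i|\le\alpha/16$. Before rounding, this sum has a symmetric unimodal density and variance $n/3$. By Chebyshev's inequality and unimodality, it lies in $[-\alpha/32,\alpha/32]$ with probability at least $\alpha/(48\sqrt n)$. Rounding changes it by at most $n^{-3}$.

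We also require that the training cells be distinct, that all $|Y_i|\le y_*$, and that no interval of length $\alpha/2$ contain more than $\alpha n/2$ of the $z_i$. These conditions fail with total probability $O(1/n)$, using the Dvoretzky–Kiefer–Wolfowitz inequality for the last one.

On the resulting event, take any $x$ in an unoccupied cell and any $|y|\le y_*$. The new trial has $|\bar z-z(x)|\le\alpha/16$. At least $(1-\alpha/2)n\ge\tau$ training trials have $|z_i-z(x)|>\alpha/4$, and hence $|\bar z-z_i|>3\alpha/16$. For small $\delta$, equation (15) makes all their residuals strictly smaller than that of the new trial. So $y\notin\widehat C_\alpha(x)$. The coverage is at most $n^{-3}+n^{-2}$. □

# 7 Conclusion

An untrusted prior cannot use KRR to reproduce the worst behavior of general full conformal prediction. With absolute residuals, the published band has nearly nominal coverage with probability tending to one, uniformly over priors and distributions. This holds even if the prior is designed for the exact number of trials. A malicious prior can still cause total failure with probability of order $n^{-1/2}$.

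Two questions remain open. The optimal exponent in Theorem 1 lies between $10^{-4}$ and $1/2$, and we have not determined it. We also do not know whether Theorem 2 remains true without any bound on $\Lambda$.
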